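# Dimension-free representation and approximation of cherry tree copulas by vines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every truncated vine copula factorizes along a cherry tree, but not every cherry tree comes from a vine. We determine the cost of this restriction. Given a cherry tree of order $k+1$ with $k\ge2$, we show that a vine truncated at level $2^{\Theta(k)}\log(1/\varepsilon)$ is sufficient, and in the worst case necessary, to retain a fraction $1-\varepsilon$ of its information content. This level does not depend on the number $n$ of variables, and the lower bound holds already for Gaussian copulas. We also show that every cherry tree copula of order $k+1$ is exactly a vine copula with at most $(k+1)2^k n$ non-independence pair copulas. The vine is built by an algorithm that tosses one coin per variable and preserves the perfect elimination ordering. For cherry trees of order three, the worst-case relative loss at truncation level $t$ is exactly $2^{1-t}$.

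## 1. Introduction and related work

A vine copula assembles a density on $n$ variables from $\binom n2$ pair copulas (Bedford and Cooke, 2001, 2002). In high dimensions most of these have to be set to independence. Brechmann et al. (2012) do this for financial data by truncation, which keeps only the first $t$ trees. Müller and Czado (2018) select sparse vines in hundreds of dimensions with the help of directed graphical models.

Graphical modeling has its own notion of sparsity: the density factorizes along a junction tree with small clusters. Every such model with clusters of size at most $k+1$ factorizes along a cherry tree of order $k+1$. Pfeifer and Kovács (2022) describe a vine as a sequence of cherry trees with a common perfect elimination ordering, and they build the vine matrix from this ordering. They also point out that only *regular* cherry trees occur in vines. This raises the question of how much a modeler gives up by using sparse vines instead of arbitrary cherry trees.

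It is known when nothing is given up. Kovács and Szántai (2016) characterize the cherry trees of truncated vines by their separators. Zhu and Kurowicka (2022) identify the conditional independence patterns of m-saturated vines with the strongly chordal graphs, and Tran et al. (2024) refine this correspondence. Bodlaender et al. (2017) study the smallest clique number of a strongly chordal supergraph and characterize the case of width two.

For a general cherry tree, two bounds can be deduced from graph theory.

- Treewidth $k$ implies pathwidth $O(k\log n)$ (see Bodlaender, 1998), and interval graphs are strongly chordal. This gives an exact representation at level $O(k\log n)$, with $O(kn\log n)$ pair copulas.
- Dvořák and Sereni (2020) reduce bounded treewidth to bounded treedepth by deleting each vertex with small probability. This gives relative loss $\varepsilon$ at a level that is polynomial in $1/\varepsilon$ for fixed $k$. They show that polynomial growth is unavoidable for treedepth.

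The present paper improves on both bounds. Let $\tau(k,\varepsilon)$ be the least truncation level that always retains a fraction $1-\varepsilon$ of the information captured by a cherry tree of order $k+1$, in any dimension. Our main result, Theorem 9, is that for an absolute constant $\gamma>0$, all $k\ge2$ and all $0<\varepsilon\le1/2$,

$$\tfrac1{18}\,\mathrm e^{\gamma(k-2)}\log_2\tfrac1\varepsilon\;\le\;\tau(k,\varepsilon)\;\le\;(k+1)2^{k+1}\left\lceil\log_2\tfrac1\varepsilon\right\rceil .$$

The construction behind the upper bound also represents every cherry tree copula exactly, with a number of pair copulas that is linear in $n$ (Theorem 5). In the first nontrivial case we find the exact value $\tau(2,\varepsilon)=1+\lceil\log_2(1/\varepsilon)\rceil$ (Theorem 11).

Conditional pair copulas are allowed to depend on the conditioning values. The lower bounds therefore apply to simplified vines as well. The upper bounds produce simplified vines when the copula is Gaussian.

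The lower bounds also correct a statement in the literature. Kovács and Szántai (2016) state that raising the order by one always turns a cherry tree copula into a truncated vine copula. Since $\tau(2,\varepsilon)\to\infty$ as $\varepsilon\to0$, no truncation level depending only on the order can achieve this.

Three of our steps adapt ideas from other fields. The counting step in Theorem 3 is modeled on the disjoint-events proof of the set-pair inequality of Tuza (1987). Theorem 6 realizes clique weights by weak interactions, as in Srebro (2003). Theorem 7 combines the random choice of scale used in selective prediction (Drucker, 2013; Qiao and Valiant, 2019) with an entropy decrement argument of the kind used by Tao (2016).

There are five sections. Section 2 fixes the definitions. Section 3 gives the algorithm and the upper bounds. Section 4 proves the lower bounds and the main result, and Section 5 concludes.

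## 2. Preliminaries

We recall the graph structures, the matrix encoding of vines, and the measure of fit that we will use.

### 2.1. Graph structures

The variables are indexed by a linearly ordered set $V$ with $n$ elements. The words *earlier* and *last* refer to this order.

**Definition 1.** In a graph on $V$, the *parents* of $v$ are its earlier neighbours. Their set is denoted by $P(v)$. The graph is an *ordered chordal graph of width at most $k$* if every $P(v)$ is a clique with at most $k$ elements.

The reverse of the order is then a perfect elimination ordering.

A *cherry tree of order $k+1$* is a junction tree with clusters of size $k+1$ and separators of size $k$. We identify it with its chordal graph, a $k$-tree, ordered as in Definition 1. Every ordered chordal graph of width at most $k$ with at least $k+1$ vertices can be completed to a $k$-tree by adding edges (see Bodlaender, 1998).

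### 2.2. Vine copulas and their matrices

Suppose that each $v\in V$ has a list $\pi_v$ that contains every earlier element exactly once. We write $\pi_v(j)$ for its $j$-th entry and $\pi_v[j]$ for the set of its first $j$ entries. If the list has fewer than $j$ entries, $\pi_v[j]$ is the set of all of them. The sets $\pi_v[j]$, $j\ge0$, are the *prefixes* of $\pi_v$.

**Definition 2.** The sets $\{v\}\cup\pi_v[j]$ are called *clusters*. The order and the lists form a *vine matrix* $M$ if every nonempty prefix of every list is a cluster.

In the usual lower-triangular layout, the diagonal contains $V$ in reverse order, and $\pi_v$ is the column below $v$, read from the bottom up.

**Theorem 1** (Morales-Nápoles, 2011; Dißmann et al., 2013; see also Pfeifer and Kovács, 2022). *Every regular vine has a vine matrix in which the edges of the tree $T_j$ are the labels $v,\pi_v(j)\mid\pi_v[j-1]$. Every vine matrix describes a regular vine in this way.*

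For the second statement, take the clusters of size $j$ as the nodes of $T_j$, and join $\{v\}\cup\pi_v[j-1]$ to $\pi_v[j]$ whenever $\pi_v$ has at least $j$ entries. All nodes but one are joined to exactly one node with an earlier last element, so $T_j$ is a tree. The union of the two ends is the cluster $\{v\}\cup\pi_v[j]$, which we call the cluster of the edge. It contains no other cluster of size $j$. Adjacent nodes of $T_{j+1}$ share a cluster of size $j$, so the proximity condition holds.

Let $X=(X_v)_{v\in V}$ have density $f$. The pair copula decomposition of Bedford and Cooke (2001) reads, column by column,

$$f(x_v\mid x_{\pi_v[t]})=f_v(x_v)\prod_{j\le t}c_{v,\pi_v(j)\mid\pi_v[j-1]} .\tag{1}$$

Each conditional pair copula density is evaluated at the two conditional distribution functions, and it may depend on $x_{\pi_v[j-1]}$.

**Definition 3.** An edge of the vine is *active* for $f$ if its cluster is contained in the cluster of an edge whose pair copula is not the independence copula.

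Thus we count the non-independence edges together with all edges below them. These form an m-saturated vine in the terminology of Zhu and Kurowicka (2022).

### 2.3. Truncation and information content

The *information content* of $X$ is $I(X)=\mathrm{KL}(f\,\|\prod_v f_v)$. It depends only on the copula, and we assume that it is finite.

For each $v$, let $Q(v)$ be a set of earlier elements, and put

$$f_Q=\prod_v f(x_v\mid x_{Q(v)}),\qquad W(Q)=\sum_v I(X_v;X_{Q(v)}),$$

where $I(\cdot\,;\cdot)$ is mutual information. For any density of the form $\tilde f=\prod_v\tilde f_v(x_v\mid x_{Q(v)})$, the chain rule gives

$$\mathrm{KL}(f\,\|\,\tilde f)\;\ge\;\mathrm{KL}(f\,\|\,f_Q)\;=\;I(X)-W(Q).\tag{2}$$

See Chow and Liu (1968) and Kovács and Szántai (2011).

For a cherry tree $\mathcal T$ we take $Q(v)=P(v)$ and write $f_{\mathcal T}$ and $W(\mathcal T)$. We say that $X$ has a *cherry tree copula* on $\mathcal T$ if $f=f_{\mathcal T}$. In that case $W(\mathcal T)=I(X)$.

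For a vine matrix $M$ we take $Q(v)=\pi_v[t]$ and write $f_{M,t}$ and $W_t(M)$. By (1), $f_{M,t}$ is obtained from $f$ by replacing all pair copulas above $T_t$ by independence. By (2), it is the best model on $M$ truncated at level $t$.

**Definition 4.** Let $\tau(k,\varepsilon)$ be the least $t\ge1$ with the following property. For every cherry tree $\mathcal T$ of order $k+1$, on any number of variables, and for every $X$, some vine matrix $M$ satisfies

$$W_t(M)\ge(1-\varepsilon)W(\mathcal T).$$

The matrix may depend on $X$ and may use any order of the variables. For a cherry tree copula, the condition says that $\mathrm{KL}(f\|f_{M,t})\le\varepsilon I(X)$.

## 3. Building a vine from a cherry tree

In this section we construct a vine matrix in which the parents of each variable are likely to appear near the bottom of its column.

### 3.1. Closures

Fix a vine matrix. For a nonempty set $S\subseteq V$ with last element $w$, define its *closure* by

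$$\operatorname{cl}(S)=\{w\}\cup\big(\text{the shortest prefix of }\pi_w\text{ containing }S\setminus\{w\}\big).\tag{3}$$

Put $\operatorname{cl}(\emptyset)=\emptyset$. The closure of a pair is the cluster of the vine edge with that conditioned pair. Closure is the join in the vine poset of Tran et al. (2024). We prove the elementary facts about it that we need.

**Theorem 2.**

*(a) If $C$ is a cluster and $w\in C$, then the elements of $C$ earlier than $w$ form a prefix of $\pi_w$.*

*(b) For nonempty $S$, $\operatorname{cl}(S)$ is a cluster, and it is contained in every cluster that contains $S$. If $|S|\ge2$, it is the closure of some pair in $S$.*

*(c) Let $C\subsetneq C'$, where $C'$ is a cluster and $C$ is a cluster or empty. Then $C\cup\{x\}$ is a cluster for some $x\in C'\setminus C$.*

*(d) Deleting all elements outside a set $U$ leaves a vine matrix on $U$. In it, the closure of $S\subseteq U$ is $\operatorname{cl}(S)\cap U$.*

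**Proof.** (a) If $w$ is the last element of $C$, this is the definition. Otherwise remove the last element, which leaves a cluster, and use induction.

(b) The first statement follows from (a). For the second, take $w$ together with the element of $S\setminus\{w\}$ that appears last in $\pi_w$.

(c) Let $w$ be the last element of $C'$. If $w\in C$, then $C\setminus\{w\}$ and $C'\setminus\{w\}$ are prefixes of $\pi_w$, and we add the next entry. If $C=C'\setminus\{w\}$, we add $w$. Otherwise we apply induction to the smaller cluster $C'\setminus\{w\}$.

(d) A nonempty prefix of a shortened list has the form $C\cap U$ for a cluster $C$. By (a), applied to the last element of $C\cap U$, this set is a cluster of the shortened lists. The statement on closures follows from (3). $\square$

### 3.2. Coin-tossing algorithm

> **Algorithm 1.** Column-wise vine matrix building from a cherry tree
>
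> **Input:** An ordered chordal graph of width at most $k$.
>
> 1. Toss an independent fair coin for each vertex, making it a *head* or a *tail*.
> 2. For each $v$, in increasing order:
>    1. List $P(v)$ as $u_1,\dots,u_d$, with the heads first and the tails second, each group in increasing order.
>    2. Start with $\pi_v$ empty. For $j=1,\dots,d$, extend $\pi_v$ until its entries form the set $\operatorname{cl}(\{u_1,\dots,u_j\})$.
>    3. Extend $\pi_v$ until it contains all earlier vertices.
>
> Every extension adds one element at a time, so that each new prefix is a cluster.
>
> **Output:** The vine matrix $M$.

The closures in Step 2.2 use only columns that are already built, and by (3) they do not change later. The set of all earlier vertices is a cluster whenever it is nonempty. Theorem 2(c) therefore provides all the extensions. The algorithm runs in polynomial time, uses no data, and keeps the given perfect elimination ordering on the diagonal.

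**Theorem 3.** *Let $\beta_k=(k+1)2^k$. For every clique $K$ of the input graph and every $t\ge1$, the output of Algorithm 1 satisfies*

$$\mathbb E|\operatorname{cl}(K)|\le\beta_k,\qquad \mathbb P\big(|\operatorname{cl}(K)|>t\big)\le2^{-\lfloor t/(2\beta_k)\rfloor}.$$

**Proof.** *A backward recursion.* Put $K_0=K$. If $K_i$ is a nonempty clique with last element $w_i$, then $K_i\setminus\{w_i\}\subseteq P(w_i)$. Let $K_{i+1}$ be the shortest initial segment of the parent list of $w_i$ from Step 2.1 that contains $K_i\setminus\{w_i\}$. This is again a clique, and $\operatorname{cl}(K_{i+1})$ is a prefix of $\pi_{w_i}$. Hence

$$\operatorname{cl}(K_i)\subseteq\{w_i\}\cup\operatorname{cl}(K_{i+1}).$$

The vertices $w_i$ strictly decrease, so the recursion reaches the empty set, and $\operatorname{cl}(K)\subseteq\{w_0,w_1,\dots\}$.

*An exploration.* We compare this recursion with a process that looks at one coin at a time. Its state is a pair $(F,D)$, where $F$ is a clique and $D\subseteq F$. It starts at $(K,K)$. While $F$ is nonempty, it looks at the coin of the last element $w$ of $F$ and proceeds as follows.

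| Case | New $F$ | New $D$ | Is $w$ counted? |
|---|---|---|---|
| $w$ is a head | $P(w)$ | $D\setminus\{w\}$ | yes |
| $w$ is a tail and $w\in D$ | $P(w)$ | $P(w)$ | yes |
| $w$ is a tail and $w\notin D$ | $F\setminus\{w\}$ | $D$ | no |

Since $F\setminus\{w\}\subseteq P(w)$, the inclusion $D\subseteq F$ is preserved, and neither set loses any element other than $w$. The new $F$ consists of vertices earlier than $w$. Given the history, the coins of all such vertices are still independent and fair.

Let $Z$ be the number of counted vertices. We claim that every $w_i$ is counted, so that $|\operatorname{cl}(K)|\le Z$. We maintain the following invariant for the current set $K_i$:

$$K_i\subseteq F,\ \text{ and the last tail in }K_i\text{, if there is one, belongs to }D.$$

It holds at the start, and a step with $w\notin K_i$ preserves it. If $w\in K_i$, then $w=w_i$, and we pass to $K_{i+1}$. There are two cases.

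- If $w$ is a tail, then $w\in D$ by the invariant. So $w$ is counted, and both $F$ and $D$ become $P(w)\supseteq K_{i+1}$.
- If $w$ is a head, it is counted and $F$ becomes $P(w)\supseteq K_{i+1}$. By Step 2.1, either $K_i$ and $K_{i+1}$ both have no tail, or they have the same last tail. That tail remains in $D$.

This proves the claim.

*The expectation.* We show that $\mathbb EZ\le\beta_k$ from every starting state. Call a counted step *closing* if, in the state $(F,D)$ just after it, all of $D$ are heads and all of $F\setminus D$ are tails. Given the history, a counted step is closing with probability $2^{-|F|}\ge2^{-k}$. The expected number of closing steps is therefore at least $2^{-k}\,\mathbb EZ$.

After a closing step $D$ contains only heads. So the second case of the table never occurs again, and $D$ can only shrink. Moreover, the elements of $F\setminus D$ are skipped until an element of $D$ is reached. The next counted step, if there is one, therefore removes an element from $D$.

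It follows that $|D|$ strictly decreases from one closing step to the next. Since $|D|\le k$ after any counted step, there are at most $k+1$ closing steps. Hence $\mathbb EZ\le(k+1)2^k$.

*The tail bound.* By Markov's inequality, $\mathbb P(Z\ge2\beta_k)\le1/2$ from every starting state. After each $2\beta_k$ counted steps, the process continues from some state with fresh coins. Thus $\mathbb P(Z\ge2j\beta_k)\le2^{-j}$ for all $j\ge0$. $\square$

**Example 1.** Consider the cherry tree with clusters $123$, $124$, $235$ and $136$. It is not regular, because its separators $12$, $23$ and $13$ form a cycle. Use the order $1<\dots<6$, and suppose that $1$ is the only tail. Algorithm 1 returns

$$M=\begin{bmatrix}6&&&&&\\5&5&&&&\\4&4&4&&&\\ \mathbf1&1&3&3&&\\ \mathbf2&\mathbf3&\mathbf1&\mathbf1&2&\\ \mathbf3&\mathbf2&\mathbf2&\mathbf2&\mathbf1&1\end{bmatrix},$$

where the sets $\operatorname{cl}(P(v))$ are in bold. The parent list of $6$ is $(3,1)$. Since $\operatorname{cl}(\{1,3\})=\{1,2,3\}$, its column passes through the non-parent $2$.

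### 3.3. Approximation and exact representation

**Theorem 4.** *Let $M$ be the output of Algorithm 1 for a cherry tree $\mathcal T$ of order $k+1$. For every $X$ and every $t\ge1$,*

$$\mathbb E\,W_t(M)\ge\big(1-2^{-\lfloor t/(2\beta_k)\rfloor}\big)W(\mathcal T).$$

*Equivalently,*

$$\mathbb E\,\mathrm{KL}(f\,\|\,f_{M,t})\le\mathrm{KL}(f\,\|\,f_{\mathcal T})+2^{-\lfloor t/(2\beta_k)\rfloor}\,W(\mathcal T).$$

**Proof.** The set $\operatorname{cl}(P(v))$ is a prefix of $\pi_v$. If it has at most $t$ elements, then $P(v)\subseteq\pi_v[t]$, and so $I(X_v;X_{\pi_v[t]})\ge I(X_v;X_{P(v)})$. Otherwise the left side is still nonnegative. Apply Theorem 3 to each clique $P(v)$ and sum over $v$. The second form follows from (2). $\square$

**Theorem 5.** *For every cherry tree $\mathcal T$ of order $k+1$ on $n$ variables, there is a vine on which every cherry tree copula on $\mathcal T$ has at most $(k+1)2^k n$ active edges.*

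**Proof.** By Theorem 3, some output of Algorithm 1 satisfies $\sum_v|\operatorname{cl}(P(v))|\le\beta_k n$. Put $C_v=\{v\}\cup\operatorname{cl}(P(v))$. Let $\mathcal E$ be the family of clusters $C$ such that $C\subseteq C_v$, where $v$ is the last element of $C$. At most $\beta_kn$ vine edges have their cluster in $\mathcal E$.

If $f=f_{\mathcal T}$, then $X_v$ is independent of the other earlier variables given $X_{P(v)}$. So the pair copula of $v,\pi_v(j)\mid\pi_v[j-1]$ is the independence copula whenever $j>|\operatorname{cl}(P(v))|$. Every non-independence edge therefore has its cluster inside some $C_v$.

It remains to show that every cluster $C\subseteq C_v$ belongs to $\mathcal E$. This is clear if $v\in C$. Otherwise $C\subseteq\operatorname{cl}(P(v))\subseteq C_w$, where $w$ is the last element of $P(v)$, and we use induction on $v$. $\square$

In Example 1, the ten bold entries give the exact representation. Their labels are $12$, $23$, $24$, $25$, $36$, $13|2$, $14|2$, $35|2$, $26|3$ and $16|23$.

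**Remark 1.** Theorems 4 and 5 use the conditional pair copulas of $f$ itself. For a Gaussian copula these are Gaussian and satisfy the simplifying assumption. In general that assumption cannot be imposed: every three-dimensional copula density is a cherry tree copula of order three, and not all of them are simplified (see Mroz et al., 2021).

## 4. Optimality of the bounds

In this section we construct cherry tree copulas that are hard for every vine, whichever order of the variables the vine uses.

### 4.1. From weighted cliques to copulas

**Theorem 6.** *Let $G$ be an ordered chordal graph of width at most $k$, and let $\mu$ be a probability distribution on its cliques of size at least two. Suppose that every vine matrix on the vertices of $G$ satisfies*

$$\mu\{S:|\operatorname{cl}(S)|\le t+1\}\le\alpha.$$

*Then for every $\alpha'>\alpha$ there is a cherry tree copula of order $k+1$ such that $W_t(M)<\alpha' I(X)$ for all $M$. If $\mu$ is supported on edges, the copula can be chosen Gaussian.*

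**Proof.** Add isolated vertices if necessary, and complete $G$ to a cherry tree $\mathcal T$ of order $k+1$. By Theorem 2(d), the hypothesis remains true.

For small $\theta>0$, take the density on $[-1,1]^V$ proportional to

$$\exp\Big(\theta\sum_S\sqrt{\mu(S)}\,\chi_S(x)\Big),\qquad\chi_S(x)=\prod_{v\in S}\operatorname{sgn}x_v .$$

Relative to the uniform distribution, its marginal on a set $C$ has density $1+\theta\sum_{S\subseteq C}\sqrt{\mu(S)}\chi_S+O(\theta^2)$. The functions $\chi_S$ are orthonormal, so

$$I(X_C)=\frac{\theta^2}{2}\sum_{S\subseteq C}\mu(S)+O(\theta^3).\tag{4}$$

If $\mu$ is supported on edges, take instead the centered Gaussian density with precision matrix $\mathrm{Id}-\theta\Gamma$, where $\Gamma_{uv}=\sqrt{\mu(\{u,v\})}$ and $\Gamma_{vv}=0$. Its correlation matrix is $R=\mathrm{Id}+\theta\Gamma+O(\theta^2)$. Since $R$ has unit diagonal, expanding $I(X_C)=-\frac12\ln\det R_C$ gives (4) again.

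Both densities are products of functions of cliques. Integrating out the variables in the perfect elimination ordering shows that $f=f_{\mathcal T}$.

Now use $I(X_v;X_Q)=I(X_{Q\cup\{v\}})-I(X_Q)$. By (4), a set $S$ contributes to the leading term of $W_t(M)$ exactly when $S\setminus\{v\}\subseteq\pi_v[t]$, where $v$ is its last element in the order of $M$. By (3), this means that $|\operatorname{cl}(S)|\le t+1$. Hence

$$\frac{W_t(M)}{I(X)}\longrightarrow\mu\{S:|\operatorname{cl}(S)|\le t+1\}\qquad(\theta\to0).$$

There are finitely many matrices $M$, so one small value of $\theta$ works for all of them. $\square$

### 4.2. Graphs with exponentially large closures

We describe the hard graph through a random procedure with finitely many possible runs. The procedure has a *memory*, which is a set of vertices, and it uses two operations.

- *Create.* Draw a uniform tag from $\{1,\dots,N\}$. Make a new vertex, join it to all vertices in memory, and put it in memory.
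- *Discard.* Remove specified vertices from memory.

The *record* is the list of operations performed so far, together with their tags. Any other random numbers used by the procedure are not recorded. A vertex is identified with the record just after its creation, so different runs share vertices for as long as their records agree.

The *graph of the procedure* consists of all vertices and edges that occur in some run. Order its vertices by the length of their records, breaking ties arbitrarily. The parents of a vertex are the contents of the memory just before its creation, and these are determined by its record. They form a clique, because of any two vertices in memory, the older one was in memory when the other was created. So if every creation takes place with at most $k$ vertices in memory, we obtain an ordered chordal graph of width at most $k$.

A *source* is a subroutine that uses fresh random numbers, creates some vertices, and returns a tuple of them, called an *item*. It leaves the item in memory and discards the other vertices it created. Given a source $\mathcal A$ and an integer $m$, we define sources $\mathcal A_0=\mathcal A,\mathcal A_1,\dots$ recursively:

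> $\mathcal A_j$: Draw $r$ uniformly from $\{1,\dots,m\}$ and call $\mathcal A_{j-1}$ $r$ times. Only then discard the first $r-1$ items, and return the last one.

> **Algorithm 2.** $\operatorname{Sample}(\mathcal A,m,h)$
>
> 1. Draw $J$ uniformly from $\{1,\dots,h\}$.
> 2. For $j=h,h-1,\dots,J+1$: draw $r_j$ uniformly from $\{1,\dots,m\}$ and call $\mathcal A_{j-1}$ $r_j-1$ times, keeping the items in memory.
> 3. Call $\mathcal A_{J-1}$ $m$ times.
> 4. Discard the items of Step 2.
>
> **Output:** The $m$ items of Step 3, in order of creation.

Whenever $\mathcal A$ is called, Algorithm 2 holds at most $m-1$ items at each of $h$ levels, so at most $(m-1)h$ items in total. Until Step 4, its record is also the beginning of a possible record of $\mathcal A_h$. This conceals which items will be returned, and the next theorem measures the effect.

**Theorem 7.** *Fix the initial record, and assign to every possible item an arbitrary label in $\{1,\dots,L\}$. The probability that the labels $Y_1,\dots,Y_m$ of the output of Algorithm 2 contain a strictly increasing subsequence of length $a$ is at most*

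$$\Big(\frac{\mathrm e^2m}{a^2}\Big)^a+\sqrt{\frac{m\ln L}{2h}} .$$

**Proof.** Let $p_j(H)$ be the law of the label returned by $\mathcal A_j$ when it is started at the record $H$.

Let $H_h$ be the initial record. For $j=h,\dots,1$, let $H_j^{(i)}$ be the record after $i-1$ consecutive calls of $\mathcal A_{j-1}$ started at $H_j$. Put $H_{j-1}=H_j^{(r_j)}$, with $r_j$ independent and uniform in $\{1,\dots,m\}$. By the definition of $\mathcal A_j$,

$$p_j(H_j)=\mathbb E\big[p_{j-1}(H_{j-1})\mid H_j\big].$$

Writing $\operatorname{Ent}$ for Shannon entropy, we obtain

$$d_j:=\mathbb E\,\mathrm{KL}\big(p_{j-1}(H_{j-1})\,\|\,p_j(H_j)\big)=\mathbb E\operatorname{Ent}p_j(H_j)-\mathbb E\operatorname{Ent}p_{j-1}(H_{j-1}).$$

The sum telescopes, so $d_1+\dots+d_h\le\ln L$.

Given $J=j$, Step 3 starts at a record distributed as $H_j$. Given everything before its $i$-th call, $Y_i$ has law $p_{j-1}(H_j^{(i)})$. Let $\nu_j$ be the joint law of $Y_1,\dots,Y_m$ given $J=j$ and $H_j$. By the chain rule and the convexity of relative entropy,

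$$\mathbb E\,\mathrm{KL}\big(\nu_j\,\|\,p_j(H_j)^{\otimes m}\big)\le\sum_{i=1}^m\mathbb E\,\mathrm{KL}\big(p_{j-1}(H_j^{(i)})\,\|\,p_j(H_j)\big)=m\,d_j .$$

Average over $J$, and apply the inequalities of Pinsker and Jensen. The mean total variation distance between $\nu_J$ and $p_J(H_J)^{\otimes m}$ is then at most $\sqrt{m\ln L/(2h)}$.

For independent, identically distributed labels, a fixed subsequence of length $a$ is strictly increasing with probability at most $1/a!$. The union bound gives $\binom ma/a!\le(\mathrm e^2m/a^2)^a$, which completes the proof. $\square$

We now apply Algorithm 2 twice, first to vertices and then to blocks of vertices. A small cluster containing much of the output will force a long increasing subsequence in one of the two applications.

**Theorem 8.** *For every $\delta\in(0,1)$ there is $\kappa(\delta)>0$ with the following property. For every integer $s\ge2$, there are an ordered chordal graph $G$ of width at most $\kappa(\delta)\ln s$ and a rational probability distribution $\mu$ on its edges, such that every vine matrix on the vertices of $G$ satisfies*

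$$\mu\{e:|\operatorname{cl}(e)|<s\}\le\delta.$$

**Proof.** *The construction.* Put $q=\lceil10/\delta\rceil$. The integers $a$, $h$ and $N$ will be chosen below. Set

$$g=qa,\qquad b=4^g,\qquad m=q2^gb.$$

Let $\mathcal A$ be the source that creates and returns a single vertex. Let $\mathcal B=\operatorname{Sample}(\mathcal A,g,h)$. This is a source whose items are *blocks* of $g$ vertices. Let $G$ be the graph of the procedure $\operatorname{Sample}(\mathcal B,m,h)$, started with empty memory. Its width is at most $g(m-1)h+(g-1)h\le gmh$.

The procedure returns blocks $B_1,\dots,B_m$, whose union $K$ is a clique with $gm$ vertices. Let $\mu$ be the law of a uniformly chosen pair in this random clique. For a set of positions $A\subseteq\{1,\dots,g\}$, let $B_i[A]$ be the set of vertices in these positions of $B_i$.

*Three unlikely events.* Fix a vine matrix on the vertices of $G$. Call a cluster *small* if it has fewer than $s$ elements, and put $\lambda(S)=\min(|\operatorname{cl}(S)|,s)$. Consider the following events.

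- $E_1$: some nonempty $S\subseteq K$ has a small closure that contains a vertex of $K$ created after all of $S$.
- $E_2$: for some $i$ and some $z\in B_1\cup\dots\cup B_{i-1}$, the sequence $(\lambda(\{z,w\}))_{w\in B_i}$ has a strictly increasing subsequence of length $a$.
- $E_3$: for some set $A$ of $a$ positions, the sequence $(\lambda(B_i[A]))_{i\le m}$ has a strictly increasing subsequence of length $b$.

For $E_1$, condition on all random numbers other than the tags. This determines which creations produce $K$. Given the previous tags, each new vertex is uniform among $N$ different vertices. Hence

$$\mathbb P(E_1)\le gm\,2^{gm}s/N.$$

For $E_2$, condition on the random numbers of the outer application of Algorithm 2, that is, those drawn outside the calls of $\mathcal B$. They determine which call produces $B_i$, and they are independent of the random numbers used inside that call. Condition also on everything before that call. Each $z$ is then fixed, and Theorem 7 applies to the labeling $w\mapsto\lambda(\{z,w\})$. There are at most $gm^2$ choices of $i$ and $z$, so

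$$\mathbb P(E_2)\le gm^2\Big[(\mathrm e^2q/a)^a+\sqrt{g\ln s/(2h)}\Big].$$

For $E_3$, apply Theorem 7 to the outer application, with the labeling $B\mapsto\lambda(B[A])$. This gives

$$\mathbb P(E_3)\le2^g\Big[(\mathrm e^2q2^{-g})^b+\sqrt{m\ln s/(2h)}\Big].$$

As $a\to\infty$, both $gm^2(\mathrm e^2q/a)^a=q^3a(64^q\mathrm e^2q/a)^a$ and $2^g(\mathrm e^2q2^{-g})^b$ tend to zero. Fix $a$, depending only on $\delta$, so that their sum is at most $\delta/6$. Next choose $h=O_\delta(\ln s)$ so that the two square-root terms contribute at most $\delta/6$. Finally choose $N$ so that $\mathbb P(E_1)\le\delta/6$. The width is now at most $\kappa(\delta)\ln s$, and $\mathbb P(E_1\cup E_2\cup E_3)\le\delta/2$.

*Small clusters contain little of $K$.* Suppose that none of the three events occurs. We claim that every small cluster $C$ satisfies $|C\cap K|<2am$.

Assume otherwise. The blocks with fewer than $a$ vertices in $C$ contribute fewer than $am$ vertices. So at least $am/g=2^gb$ blocks have $a$ or more vertices in $C$. By the pigeonhole principle, there is one set $A$ of $a$ positions such that $B_i[A]\subseteq C$ for $b$ values of $i$.

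Take two of these values $i<i'$, and write $S=B_i[A]$ and $S'=B_{i'}[A]$. The closures of all nonempty subsets of $S\cup S'$ lie in $C$, so they are small.

Suppose that some $z\in S$ is not in $\operatorname{cl}(S')$. Let $x,w\in S'$, with $x$ created before $w$. By Theorem 2(b), the closure of one of the pairs in $\{z,x,w\}$ contains all three vertices. This pair is not $\{x,w\}$, because $z\notin\operatorname{cl}(S')$. It is not $\{z,x\}$, because $E_1$ does not occur. So it is $\{z,w\}$, and

$$\operatorname{cl}(\{z,x\})\subsetneq\operatorname{cl}(\{z,w\}).$$

Thus $\lambda(\{z,\cdot\})$ strictly increases along the $a$ vertices of $S'$. This is the event $E_2$, a contradiction.

Therefore $\operatorname{cl}(S)\subseteq\operatorname{cl}(S')$. The inclusion is strict because $E_1$ does not occur. So $\lambda(B_i[A])$ strictly increases along the $b$ chosen blocks. This is the event $E_3$, and this second contradiction proves the claim.

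*Counting pairs.* Continue to assume that none of the three events occurs. Assign each pair in $K$ to its last element $y$ in the order of the vine matrix. By (3), the closures of the pairs assigned to $y$ are nested. By the claim, applied to the largest small one, fewer than $2am$ of these pairs have a small closure. The proportion of pairs in $K$ with a small closure is therefore at most

$$\frac{gm\cdot2am}{\binom{gm}2}=\frac{4am}{gm-1}\le\frac5q\le\frac\delta2 .$$

Adding the probability of the three events gives the theorem. $\square$

### 4.3. The optimal truncation level

We can now prove the main result. Put $\gamma=1/\kappa(1/4)$ and $s_k=\lfloor\mathrm e^{\gamma(k-2)}\rfloor$.

**Theorem 9.** *For all $k\ge2$ and $0<\varepsilon\le1/2$,*

$$\tfrac1{18}\,\mathrm e^{\gamma(k-2)}\log_2\tfrac1\varepsilon\;\le\;\tau(k,\varepsilon)\;\le\;(k+1)2^{k+1}\left\lceil\log_2\tfrac1\varepsilon\right\rceil .$$

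*The lower bound remains valid if only Gaussian cherry tree copulas are considered.*

**Proof.** The upper bound follows from Theorem 4, since some output of Algorithm 1 is at least as good as the average.

For the lower bound, write $s=s_k$. There are a graph $G$ of width at most $k-2$ and a distribution $\mu$ on its cliques of size one or two, such that every vine matrix satisfies

$$\mu\{S:|\operatorname{cl}(S)|\ge s\}\ge3/4.\tag{5}$$

For $s\ge2$ this is Theorem 8. For $s=1$, take a single vertex. If $1\le t\le s-2$, then (5) and Theorem 6 give a Gaussian cherry tree copula for which every vine truncated at level $t$ retains less than half of the information content. Hence

$$\tau(k,\varepsilon)\ge\max(1,s-1)\ge s/2.\tag{6}$$

To obtain the factor $\log(1/\varepsilon)$, we define graphs $G_i$ with distributions $\mu_i$ on their edges. Let $G_0$ be a single edge, which carries all of $\mu_0$. To form $G_{i+1}$, add a new copy $G^e$ of $G$ for each edge $e$ of $G_i$, and join all of $G^e$ to both ends of $e$. Order the new vertices after the old ones. The width remains at most $k$.

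To sample from $\mu_{i+1}$, draw $e$ from $\mu_i$, draw $S$ from $\mu$ in the copy $G^e$, and choose a uniform pair in the clique $e\cup S$. We claim that every vine matrix on the vertices of $G_i$ satisfies

$$\mu_i\{e:|\operatorname{cl}(e)|\ge2+is\}\ge8^{-i}.\tag{7}$$

This is clear for $i=0$. Consider a vine matrix on the vertices of $G_{i+1}$. By Theorem 2(d) and induction, $\operatorname{cl}(e)$ contains at least $2+is$ vertices of $G_i$ with probability at least $8^{-i}$. Given $e$, Theorem 2(d) and (5) show that $\operatorname{cl}(S)$ contains at least $s$ vertices of $G^e$ with probability at least $3/4$. When both happen, $|\operatorname{cl}(e\cup S)|\ge2+(i+1)s$. By Theorem 2(b), one of the at most six pairs in $e\cup S$ has this same closure. Since $\frac34\cdot\frac16=\frac18$, the claim follows.

Let $x=\log_8(1/\varepsilon)$ and $i=\lceil x\rceil-1$, so that $8^{-i}>\varepsilon$. By (7) and Theorem 6, no level $t\le is$ is sufficient. Together with (6), this gives

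$$\tau(k,\varepsilon)\ge s\max(\tfrac12,\,x-1)\ge\frac{sx}{3}\ge\frac1{18}\,\mathrm e^{\gamma(k-2)}\log_2\frac1\varepsilon .$$

Theorem 6 was applied only to distributions on edges, so all the copulas used can be chosen Gaussian. $\square$

The same graphs show that a subexponential truncation level can lose almost all of the information. They also show that the factor in Theorem 5 has to be exponential in $k$.

**Theorem 10.**

*(a) For every $\delta\in(0,1)$ there is $\gamma_\delta>0$ such that, for all sufficiently large $k$, some Gaussian cherry tree copula of order $k+1$ satisfies $W_t(M)<\delta I(X)$ for all $M$ and all $t\le\mathrm e^{\gamma_\delta k}$.*

*(b) For every $k\ge2$ there are Gaussian cherry tree copulas of order $k+1$, with $n$ arbitrarily large, that have at least $\frac3{16}(s_k-1)n$ active edges on every vine.*

**Proof.** (a) Apply Theorem 8 with $\delta/2$ and $s=\lfloor\mathrm e^{k/\kappa(\delta/2)}\rfloor$, and then Theorem 6 with $t=s-2$. Since $W_t(M)$ is nondecreasing in $t$, any positive $\gamma_\delta<1/\kappa(\delta/2)$ works.

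(b) We may assume that $s=s_k\ge2$. Take $G$ and $\mu$ as in (5). Let $\ell$ be a common multiple of the denominators of $\mu$ that exceeds both $k$ and the number of vertices of $G$. For each edge $e$, add $\ell\mu(e)$ new vertices with parent set $e$. The resulting graph has width at most $k$ and $n\le2\ell$ vertices. Take a Gaussian density whose precision matrix has nonzero off-diagonal entries exactly on the edges of this graph.

On any vine, (1) expresses $\ln f$ as a sum of univariate functions and functions of the clusters of active edges. Taking mixed second derivatives shows that every edge of the graph lies in such a cluster.

Let $w$ be a new vertex attached to $e$. By Theorem 2(b), $\operatorname{cl}(e\cup\{w\})$ is the closure of an edge of the graph, so it lies in the cluster of an active edge. Every pair inside it is therefore the conditioned pair of an active edge. By (5), at least $3\ell/4$ of the new vertices belong to at least $s-1$ such pairs each. Each pair is counted at most twice, so there are at least $\frac38\ell(s-1)\ge\frac3{16}(s-1)n$ active edges. $\square$

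### 4.4. Cherry trees of order three

For $k=2$, a different rule for listing the parents gives the exact answer.

**Theorem 11.** *For every $0<\varepsilon<1$,*

$$\tau(2,\varepsilon)=1+\lceil\log_2(1/\varepsilon)\rceil.$$

*Moreover, every cherry tree copula of order three has at most $3n$ active edges on some vine.*

**Proof.** *Upper bound.* In Step 2.1 of Algorithm 1, list the parents of each vertex in a uniformly random order, independently for different vertices. We show by induction on $t\ge1$ that every edge $e$ of the graph satisfies

$$\mathbb P(|\operatorname{cl}(e)|>t)\le2^{1-t}.$$

This is trivial for $t=1$. Let $t\ge2$ and $e=\{v,u\}$ with $u\in P(v)$. If $u$ is listed first, then $\operatorname{cl}(e)=e$. Otherwise $P(v)$ is an edge, and $\operatorname{cl}(e)\subseteq\{v\}\cup\operatorname{cl}(P(v))$. The order chosen at $v$ is independent of $\operatorname{cl}(P(v))$, so the probability is at most $\frac12\cdot2^{2-t}$.

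As in Theorem 4, it follows that $\mathbb EW_t(M)\ge(1-2^{1-t})W(\mathcal T)$. Also $\mathbb E|\operatorname{cl}(P(v))|\le1+\sum_{t\ge1}2^{1-t}=3$, so the proof of Theorem 5 gives the bound $3n$.

*Lower bound.* Fix $t\ge1$ and $N>5t$. Start with an edge $e_0$ and perform $t$ rounds. In each round, attach $N$ new vertices to every edge made in the previous round (to $e_0$ in the first round), joining each of them to both ends of that edge. The graph has width two.

For $i=1,\dots,t$, choose $w_i$ uniformly among the $N$ vertices attached to $e_{i-1}$. Then choose $e_i$ uniformly among the two edges from $w_i$ to $e_{i-1}$. Let $\mu$ be the law of the triangle $e_{t-1}\cup\{w_t\}$.

Fix a vine matrix. Consider an edge $e=\{x,y\}$ and an integer $s\le t+1$ with $|\operatorname{cl}(e)|\ge s$. Call a vertex $w$ attached to $e$ *exceptional* if its two closures $\operatorname{cl}(\{w,x\})$ and $\operatorname{cl}(\{w,y\})$ both have at most $s$ elements. We claim that at most $5t$ vertices are exceptional.

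If one of the two closures of an exceptional $w$ contains $e$, then it equals $\operatorname{cl}(e)$. In this case $w\in\operatorname{cl}(e)$ and $|\operatorname{cl}(e)|=s$, so there are at most $t-1$ such vertices.

Let $w$ and $w'$ be two of the remaining exceptional vertices. Consider the cycle $x,w,y,w'$ and its last vertex in the order of the vine matrix. By (3), the closure of one of the two cycle edges at this vertex contains both of its neighbours on the cycle. By the choice of $w$ and $w'$, this vertex must be $x$ or $y$. So $w'$ lies in one of the two closures of $w$, or the other way around.

The two closures of an exceptional vertex contain at most $2(t-1)$ other attached vertices. The number $r$ of remaining exceptional vertices therefore satisfies $\binom r2\le2(t-1)r$, so $r\le4t-3$. This proves the claim.

We have $|\operatorname{cl}(e_0)|\ge2$. Suppose that $|\operatorname{cl}(e_{i-1})|\ge i+1$. By the claim, with probability at least $1-5t/N$ one of the two edges from $w_i$ to $e_{i-1}$ has a closure of size at least $i+2$. For $i<t$, such an edge is chosen as $e_i$ with probability at least $1/2$. For $i=t$, it lies in the final triangle. Hence

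$$\mu\{S:|\operatorname{cl}(S)|\ge t+2\}\ge2^{1-t}(1-5t/N)^t .$$

If $2^{1-t}>\varepsilon$, the right side exceeds $\varepsilon$ for large $N$, and Theorem 6 shows that level $t$ is not sufficient. So $\tau(2,\varepsilon)$ is the least $t$ with $2^{1-t}\le\varepsilon$. $\square$

## 5. Conclusions

For a fixed order, replacing an arbitrary cherry tree by a vine has a cost per variable that does not grow with the dimension. Linearly many pair copulas give an exact representation, and the relative loss from truncation decays exponentially in the truncation level. Algorithm 1 achieves both in expectation, using only the graph and its perfect elimination ordering.

The dependence on the order is exponential, even for Gaussian copulas. The necessary and sufficient truncation level is $2^{\Theta(k)}\log(1/\varepsilon)$, and the worst-case number of active edges per variable is $2^{\Theta(k)}$.

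We have not determined the base of the exponential. Our upper bound has base $2$, while the constant $\gamma$ in the lower bound is very small. The hard examples are also very large, which is unavoidable because level $O(k\log n)$ always gives an exact representation. It also remains open whether the exponential factor in Theorem 5 is needed when only the non-independence edges are counted, rather than all active edges.
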